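# Polynomial Acceleration of Smooth Convex Minimization under Any Fixed Relative Gradient Error Below One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth, strongly convex function with condition number $\kappa$ when every gradient carries an adversarial relative error $\delta$. Errors of this type arise in first-order meta-learning with finitely many inner steps. Known accelerated guarantees require $\delta$ to vanish as $\kappa$ grows. We show that a polynomial speedup over gradient descent is possible for every fixed $\delta<1$: for any $p>\pi/(\pi+\arccos\delta)$, a momentum method with power-law memory reaches relative accuracy $\varepsilon$ in $O(\kappa^p\log(\kappa/\varepsilon))$ oracle calls. A second, nested method brings the exponent down to $\frac12+O(1/\log(1/\delta))$ as $\delta\to0$. For quadratic functions in unrestricted dimension, we show that the optimal exponent of deterministic methods is exactly $\pi/(\pi+2\arccos\delta)$. For general functions, the exact exponent remains open. As an application, under a bounded-variance assumption, we accelerate meta-learning with Moreau envelopes up to a neighborhood of the solution, for any inner relative accuracy below one.

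## 1 Introduction

Many training algorithms never see the gradient of the objective they minimize. In meta-learning, this gradient depends on the solution of an inner problem for each task, and methods such as First-Order MAML (FO-MAML) (Finn et al., 2017) replace that solution with a few gradient steps. Mishchenko, Hanzely and Richtárik (2023) showed that, for a sum of Moreau envelopes, the resulting error is *relative*: it is at most $\delta$ times the norm of the task's meta-gradient.

They analyzed this error in two ways. Treating it as an arbitrary inexact gradient led them to require $\delta\lesssim\kappa^{-1/2}$. Treating it as an exact gradient at a perturbed point removed the requirement, and they concluded that the inexact-gradient approach is fundamentally limited. This raises a question about the oracle itself: what can *any* algorithm achieve when $\delta$ is a constant?

Gradient descent tolerates every $\delta<1$ but needs order $\kappa$ steps. Accelerated methods need order $\sqrt\kappa$ steps, but their guarantees ask $\delta$ to decay as a power of $\kappa$. To our knowledge, no bound $\kappa^p$ with $p<1$ was known for any fixed $\delta>0$.

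We prove such a bound for all $\delta<1$. Let $p^*(\delta)$ be the best exponent of $\kappa$ that a deterministic method can guarantee on smooth strongly convex functions in all dimensions, and let $p^*_{\rm quad}(\delta)$ be its counterpart for quadratics. We show that
$$
\frac{\pi}{\pi+2\arccos\delta}=p^*_{\rm quad}(\delta)\le p^*(\delta)\le\frac{\pi}{\pi+\arccos\delta}<1,
\qquad \lim_{\delta\to0}p^*(\delta)=\frac12. \tag{1}
$$
For instance, if every gradient may be wrong by half of its norm, the exponent is at most $3/4$ in general and exactly $3/5$ for quadratics.

### 1.1 Related work

**Table 1.** Oracle calls under relative error $\delta$. We omit logarithms and factors $\kappa^{o(1)}$. All functions are smooth and strongly convex.

| Result | Functions | Allowed $\delta$ | Oracle calls | Reference |
|---|---|---|---|---|
| Gradient descent | all | any $\delta<1$ | $\kappa$ | Polyak (1987) |
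| Accelerated methods | all | a negative power of $\kappa$ | $\sqrt\kappa$ | Vasin et al. (2023), Gaucher et al. (2026) |
| Power-law momentum | all | any $\delta<1$ | $\kappa^{\pi/(\pi+\arccos\delta)}$ | **Theorem 1** |
| Nested momentum | all | a small constant | $\kappa^{1/2+O(1/\log(1/\delta))}$ | **Theorem 2** |
| Matching upper and lower bounds | quadratic | any $\delta<1$ | $\kappa^{\pi/(\pi+2\arccos\delta)}$ | **Theorems 3, 4** |

The robustness of momentum to relative errors was studied with control-theoretic tools by Lessard et al. (2016) and Gannot (2022). Vasin et al. (2023), Kornilov et al. (2023) and Gaucher et al. (2026) give conditions on $\delta$ under which acceleration is retained. All of these conditions tighten as the problem becomes harder.

The closest work on the negative side is by Vasin and Gasnikov (2026). Using potential theory and an affine oracle, they show that a fixed relative error rules out the fully accelerated rate. Our Theorem 4 is a bound of the same kind, and priority for this phenomenon is theirs. We include a short proof because we need the explicit exponent for all deterministic methods. Our main contribution is the upper bounds.

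Several ingredients have a history. Fractional integrators are a classical way to obtain a constant phase margin (Bode, 1945), and Yarotsky (2025) used power-law memory to accelerate SGD on quadratic problems. Lemma 2 is an inequality of Zames–Falb type (Zames and Falb, 1968). The weights of our nested method follow those of OGM-G (Kim and Fessler, 2021), and recursive gluing of guarantees also underlies the silver stepsizes of Altschuler and Parrilo (2025).

## 2 Background and problem formulation

### 2.1 Notation

Unless stated otherwise, $F:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and $\kappa=L/\mu$. We write $\Delta(x)=F(x)-F(x^*)$ and
$$D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle.$$

### 2.2 The oracle

When queried at $x^k$, the oracle returns a vector $g^k$ such that
$$
\|g^k-\nabla F(x^k)\|\le\delta\|\nabla F(x^k)\|+\zeta_k,\qquad 0\le\delta<1. \tag{2}
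$$
The errors may depend on the entire history. Methods know $L,\mu,\delta$ and receive no function values.

**Definition 1.** Let $\zeta_k=0$. The exponent $p^*(\delta)$ is the infimum of all $p$ for which a deterministic method finds $\hat x$ with $\|\hat x-x^*\|\le\frac14\|x^0-x^*\|$ in $O(\kappa^p)$ calls, for every $d$, every $F$ and every oracle satisfying (2). The implied constant may depend only on $\delta$ and $p$. Restricting $F$ to quadratics defines $p^*_{\rm quad}(\delta)$.

### 2.3 Meta-learning with Moreau envelopes

Given task losses $f_1,\dots,f_n$ and $\alpha>0$, the objective of Zhou et al. (2019) is
$$
F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\min_z\Big\{f_i(z)+\frac1{2\alpha}\|z-x\|^2\Big\}. \tag{3}
$$
Suppose that $f_i$ is $L_f$-smooth and $\mu_f$-strongly convex. We use two facts from Mishchenko et al. (2023, Lemmas 1 and 2).

- The function $F_i$ is $\frac{L_f}{1+\alpha L_f}$-smooth and $\frac{\mu_f}{1+\alpha\mu_f}$-strongly convex.
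- The iterates $z_0=x$, $z_{j+1}=x-\alpha\nabla f_i(z_j)$ satisfy $\|\nabla f_i(z_s)-\nabla F_i(x)\|\le(\alpha L_f)^{s+1}\|\nabla F_i(x)\|$. FO-MAML is the case $s=1$.

## 3 Can we accelerate with a constant relative error?

### 3.1 Why standard momentum is not enough

The following picture is only motivation. A relative error can turn the gradient by the angle $\arcsin\delta$. Momentum also turns the sequence of gradients, by delaying it, and convergence requires the two angles together to stay below $\pi/2$. Nearly undamped momentum spends almost all of this allowance. We therefore use a memory that spends only a fixed part of it, on all time scales at once.

> **Algorithm 1: Power-law momentum**
>
> **Input:** $x^0$, stepsize $\eta>0$, order $b\in(0,1)$, damping $h\in(0,1)$.
>
> Set $q=1-h$, $c_0=1$ and $c_j=c_{j-1}\frac{j-1+b}{j}$, so that $\sum_jc_jz^j=(1-z)^{-b}$.
>
> For $k=0,1,\dots$, query $g^k$ at $x^k$ and set
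> $$x^{k+1}=x^k-\eta\sum_{j=0}^kc_jq^j\,g^{k-j}.$$

### 3.2 A new result for inexact gradients

**Theorem 1.** Let $F$ be $L$-smooth and $\mu$-strongly convex, and let (2) hold. Choose $a\in(0,\frac12)$ such that $m=\cos(\pi a)-\delta>0$. Run Algorithm 1 with
$$b=a,\qquad \eta=\frac m{2L},\qquad h=\Big(\frac{m^2}{16\kappa}\Big)^{1/(1+a)}.$$
Then, for every $T\ge1$,
$$
\Delta(x^T)\le 3h^{-a}q^T\Delta(x^0)+\frac{4}{m^2\mu}\sum_{k=0}^{T-1}hq^{T-1-k}\zeta_k^2 .
$$

Every positive $a<\arccos(\delta)/\pi$ is admissible, which gives the upper bound on $p^*(\delta)$ in (1).

Additive errors do not accumulate: if $\zeta_k\le\zeta$, the last term is at most $4\zeta^2/(m^2\mu)$. The order $\zeta^2/\mu$ is unavoidable, since the answer $\mu x$ is valid for both functions $\frac\mu2(x\pm\zeta/\mu)^2$. Algorithm 1 stores all past gradients, but Appendix A shows that $O(\log\kappa)$ ordinary momentum buffers are enough.

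**Corollary 1.** Let $F$ be convex and $L$-smooth with a minimizer within a known distance $R$ of $x^0$. Let $\zeta_k=0$, and let $a$ be as in Theorem 1. For $\varepsilon\le LR^2/2$, one can find $x$ with $\Delta(x)\le\varepsilon$ in
$$O\big((LR^2/\varepsilon)^{1/(1+a)}\log(LR^2/\varepsilon)\big)$$
calls, where the constant depends on $a$ and $\delta$.

**Corollary 2.** Consider (3) with smooth, strongly convex tasks and any $\alpha>0$, and let $L,\mu$ be the constants of the $F_i$. Assume that $\frac1n\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\sigma^2$ for all $x$. At each step, sample $\tau$ tasks independently and uniformly, and let $g^k$ be the average of vectors $g_i^k$ satisfying
$$\|g_i^k-\nabla F_i(x^k)\|\le\delta\|\nabla F_i(x^k)\|.$$
With the parameters of Theorem 1,
$$
\mathbb E\,\Delta(x^T)\le3h^{-a}q^T\Delta(x^0)+\frac{8(\delta^2+1/\tau)\sigma^2}{m^2\mu}.
$$
If every task is used at every step, the term $1/\tau$ can be dropped.

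This covers the FO-MAML direction whenever $\alpha L_f<1$, with $\delta=(\alpha L_f)^2$. For arbitrary $\alpha$, it covers $g_i^k=(x^k-z_i^k)/\alpha$ for any inner solver of relative accuracy $\delta<1$. Our variance assumption is stronger than the one in the strongly convex results of Mishchenko et al. (2023), which only concerns $x^*$.

## 4 Improved exponents

### 4.1 Approaching the square root

The exponent in Theorem 1 stays above $2/3$ even when $\delta$ is tiny. To go further, we nest an accelerated method of fixed length $M$ inside itself. The difficulty is that one level may amplify errors by a power of $M$, while the number of levels grows with $\kappa$. We prevent this amplification from compounding by tracking the mean and the variance of the errors separately.

Fix an integer $M\ge520$ and define
$$
w_k=\Big(\frac{M+64}{M+65-k}\Big)^2,\qquad K=\sum_{k=1}^Mw_k,\qquad \rho_k=\frac{w_k}K,\qquad\theta_k=1-\frac{w_k}{w_{k+1}},\qquad H_j=\frac{K^j}{8L}.
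$$
Let $W$ be the $M\times M$ lower-triangular matrix with unit diagonal and $W_{kl}=\theta_l$ for $l<k$. Put $Q=W^\top\rho$ and $C=W^\top\operatorname{diag}(\rho)W+QQ^\top$.

> **Algorithm 2: Nested momentum**
>
> $\mathrm{Block}_0(x,v)$: query $g$ at $x-v$ and return $\big(x-v-\frac g{2L},\ g\big)$.
>
> $\mathrm{Block}_{j+1}(x,v)$: set $z_0=x$ and $\hat s_1=0$. For $k=1,\dots,M$:
> 1. Set $v_k=\big(Q_kv+2H_{j+1}\sum_{l<k}C_{kl}\hat\xi_l\big)/w_k$.
> 2. Compute $(z_k,\hat\xi_k)=\mathrm{Block}_j(z_{k-1},v_k)$, subtracting $\hat s_k$ from every answer passed to this call.
> 3. Set $\hat s_{k+1}=\hat s_k+\theta_k\hat\xi_k$.
>
> Return $\big(z_M,\ \sum_kQ_k\hat\xi_k\big)$.

**Theorem 2.** Let $F$ be $L$-smooth and $\mu$-strongly convex. Let $M\ge520$, and let (2) hold with $\delta\le1/(2M^2)$ and $\zeta_k\le\zeta$. Let $J$ be the least integer with $K^J\ge8\kappa$, and let $y^{N+1}$ be the first output of $\mathrm{Block}_J(y^N,0)$. Then
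$$\Delta(y^N)\le(2/3)^N\Delta(y^0)+M^6\zeta^2/\mu.$$
Each block makes at most $M(8\kappa)^{p_M}$ oracle calls, where $p_M=\big(2-\frac{\ln130}{\ln M}\big)^{-1}$.

Taking $M=\lfloor(2\delta)^{-1/2}\rfloor$ gives $p^*(\delta)\le\frac12+O(1/\log(1/\delta))$ as $\delta\to0$. The constants are large, so this improves on Theorem 1 only for very small $\delta$. That threshold, however, does not depend on $\kappa$.

### 4.2 The exact exponent for quadratics

On quadratics, the order of the memory can be doubled.

**Theorem 3.** Let $F$ be quadratic with Hessian eigenvalues in $[\mu,L]$, and let (2) hold with $\zeta_k=0$. Take $a,m$ as in Theorem 1 and put $\beta=1+2a$. Algorithm 1 with $b=2a$, $\eta=(m/4)^\beta/L$ and $h=\frac{m^2}{16}\kappa^{-1/\beta}$ satisfies
$$\|x^T-x^*\|\le64\kappa m^{-3}q^T\|x^0-x^*\|.$$

**Theorem 4.** Let $\beta=1+\frac2\pi\arccos\delta$ and suppose that $\kappa'=\kappa\sqrt{1-\delta^2}\ge32$. For every $T$ there is a dimension $d$ with the following property. For every deterministic method making $T$ calls, there are a quadratic $F$ with Hessian eigenvalues in $[\mu,L]$ and an oracle satisfying (2) with $\zeta_k=0$ such that the output obeys
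$$\|\hat x-x^*\|\ge\tfrac12\big(1-(8/\kappa')^{1/\beta}\big)^T\|x^0-x^*\|.$$

Theorems 1–4 together prove (1).

### 4.3 How much better is a perturbed iterate?

We can now compare the two viewpoints of Mishchenko et al. (2023) as oracles. The next statement is a standard argument in the spirit of Monteiro and Svaiter (2013).

**Proposition 1.** Let $F$ be $L$-smooth and $\mu$-strongly convex. Suppose that a query at $x$ returns $\nabla F(y)$ for an unknown $y$ with $L\|y-x\|\le\delta\|\nabla F(x)\|$, where $\delta\le\frac14$. Then $\lceil\sqrt{48\kappa}\,\rceil$ calls suffice to halve the distance to $x^*$.

This oracle satisfies (2) with the same $\delta$. By Theorem 4, for every $\delta\in(0,\frac14]$ it allows deterministic methods a strictly smaller exponent than general inexact gradients do.

## 5 Conclusion

We have shown that no fixed relative error below one forces the complexity of gradient descent on smooth strongly convex problems. The optimal exponent is always below one, tends to $\frac12$ as the error tends to zero, and is known exactly for quadratics. We have not determined $p^*(\delta)$ for general functions: our bounds locate $1/p^*(\delta)-1$ within a factor of two. Our lower bound covers only deterministic methods, and our algorithms need to know $L$, $\mu$ and a bound on $\delta$.

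## A Implementation with few momentum buffers

Fix $a$ and $\delta$ as in Theorem 1, and choose $\eta,h$ for the larger error $\delta+m/2$. On the disc $|z|\le q^{-1/2}$, the number $s=1-qz$ satisfies $\operatorname{Re}s\ge h/2$ and $|s|\le2$, and
$$s^{-a}=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{t^{-a}}{s+t}\,dt.$$
Round $t$ in the denominator down to a power of $1+\nu$. This changes $1/(s+t)$ by at most $\sqrt2\nu/(|s|+t)$, and so changes the right-hand side by at most $\sqrt2\nu|s|^{-a}$. Dropping the ranges $t<\nu^2h/2$ and $t>\nu^{-1/a}$ costs another $O(\nu)|s|^{-a}$.

For $\nu$ a small multiple of $m$, we obtain a sum of $O(\log(1/h))$ multiples of $1/(1+t_j-qz)$ with relative error at most $m/4$. Each term is an exponential moving average.

Using this sum amounts to feeding Algorithm 1 with $(I+E)g$, where $E$ is causal and has norm at most $m/4$ in the weighted space of Section B.2. The proof of Theorem 1 uses (2) only through the weighted norm of the errors. Its conclusion therefore holds with $\delta+m/2$ and $2\zeta_k$ in place of $\delta$ and $\zeta_k$.

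## B Proofs

### B.1 Basic facts

For convex, $L$-smooth $F$ (Nesterov, 2004, Section 2.1),
$$
\frac1{2L}\|\nabla F(y)-\nabla F(x)\|^2\le D_F(y,x)\le\frac L2\|y-x\|^2. \tag{4}
$$
If $F$ is also $\mu$-strongly convex, then
$$
\frac\mu2\|x-x^*\|^2\le\Delta(x)\le\frac1{2\mu}\|\nabla F(x)\|^2. \tag{5}
$$

### B.2 Proof of Theorem 1

Let $\mathcal H$ be the Hilbert space of sequences $(y_k)_{k\ge0}$ in $\mathbb R^d$ with inner product $\langle y,y'\rangle_q=\sum_kq^{-k}\langle y_k,y'_k\rangle$. By Parseval's identity, this is the $L^2$ inner product of the generating functions on the circle $|z|=q^{-1/2}$.

Let $N$ multiply generating functions by $(1-qz)^a$. This function is analytic and nonzero for $|z|<1/q$, so $N$ and $N^{-1}$ are bounded on $\mathcal H$. Both are causal: entry $k$ of the output depends only on entries $0,\dots,k$ of the input.

**Lemma 1.** For $y,e\in\mathcal H$,
$$\langle Ny,N^{-1}(y+e)\rangle_q\ge\cos(\pi a)\|y\|_q^2-\|y\|_q\|e\|_q.$$

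*Proof.* On the circle, the form $\langle N\,\cdot\,,N^{-1}\cdot\,\rangle_q$ has the multiplier
$$\overline{(1-qz)^a}\,(1-qz)^{-a}=e^{-2ia\arg(1-qz)}.$$
Since $|\arg(1-qz)|<\pi/2$, it has modulus one and real part at least $\cos(\pi a)$. ∎

Write $u_k=\nabla F(x^k)$ and $\Delta_k=\Delta(x^k)$. We bound the following sum from both sides:
$$S=\sum_{k=1}^Tq^{-k}\langle(Nu)_k,\,x^{k-1}-x^k\rangle .$$

**Lemma 2.** For any points $x^0,\dots,x^T$,
$$
S\le\frac{\Delta_0}q+\frac{h^{1+a}}q\sum_{k=1}^{T-1}q^{-k}\Delta_k-h^aq^{-T}\Delta_T-\frac1{2L}\sum_{k=1}^Tq^{-k}\|u_k-u_{k-1}\|^2 .
$$

*Proof.* Expand $(1-z)^a=1-\sum_{j\ge1}\omega_jz^j$. We have $\omega_1=a$ and $\omega_{j+1}=\omega_j\frac{j-a}{j+1}$, so the $\omega_j$ are positive and decreasing. Put
$$B_{i,k}=D_F(x^k,x^i)\ge0,\qquad R_k=1-\sum_{j=1}^k\omega_jq^j=h^a+\sum_{j>k}\omega_jq^j.$$
For all $i$ and $k$,
$$\langle u_i,x^{k-1}-x^k\rangle=\Delta_{k-1}-\Delta_k-(B_{i,k-1}-B_{i,k}).$$
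Since $(Nu)_k=u_k-\sum_{i<k}\omega_{k-i}q^{k-i}u_i$, this gives
$$
S=\sum_{k=1}^Tq^{-k}R_k(\Delta_{k-1}-\Delta_k)-\sum_{k=1}^Tq^{-k}B_{k,k-1}+\sum_{i=0}^{T-1}q^{-i}\sum_{k=i+1}^T\omega_{k-i}(B_{i,k-1}-B_{i,k}).
$$
Using $B_{i,i}=0$, the inner sum of the last term equals
$$-\sum_{k=i+1}^{T-1}(\omega_{k-i}-\omega_{k-i+1})B_{i,k}-\omega_{T-i}B_{i,T}\le0.$$
The middle term is bounded by (4). The first term equals
$$\frac{R_1}q\Delta_0+\sum_{k=1}^{T-1}q^{-k-1}(R_{k+1}-qR_k)\Delta_k-q^{-T}R_T\Delta_T.$$
Here $R_1\le1$ and $R_T\ge h^a$. Finally, monotonicity of the $\omega_j$ gives $h\sum_{j>k}\omega_jq^j\le\omega_{k+1}q^{k+1}$, so
$$R_{k+1}-qR_k=hR_k-\omega_{k+1}q^{k+1}\le h^{1+a}.\qquad∎$$

We turn to the lower bound on $S$. Keep the entries $0,\dots,T$ of $Nu$, set the others to zero, and apply $N^{-1}$. Call the result $y\in\mathcal H$. By causality, $y_k=u_k$ for $k\le T$.

Set $g^{-1}=u_{-1}=0$. Let $e_k=g^{k-1}-u_k$ for $0\le k\le T$, and $e_k=0$ afterwards. The update of Algorithm 1 says that
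$$x^{k-1}-x^k=\eta\big(N^{-1}(y+e)\big)_k\qquad(1\le k\le T),$$
and entry $0$ of $N^{-1}(y+e)$ vanishes. As $Ny$ vanishes after time $T$, we get $S=\eta\langle Ny,N^{-1}(y+e)\rangle_q$.

Define
$$U=\|y\|_q,\qquad Y^2=\sum_{k=0}^Tq^{-k}\|u_k-u_{k-1}\|^2,\qquad Z^2=\sum_{k=1}^Tq^{-k}\zeta_{k-1}^2.$$
Splitting $e_k=(g^{k-1}-u_{k-1})+(u_{k-1}-u_k)$ and using (2) gives $\|e\|_q\le\delta q^{-1/2}U+Z+Y$. Moreover, $h\le(m^2/16)^{2/3}\le m/6$, so $q\ge5/6$ and $\delta q^{-1/2}\le\delta(1+h)\le\delta+m/6$. Lemma 1 yields
$$S\ge\eta U\big(\tfrac56mU-Y-Z\big).$$

In Lemma 2, use $\Delta_k\le\|u_k\|^2/(2\mu)$, $\|u_0\|^2\le2L\Delta_0$ and $\frac{h^{1+a}}{2\mu q}=\frac{\eta m}{16q}\le\frac{\eta m}{12}$. This yields
$$S\le3\Delta_0+\frac{\eta m}{12}U^2-h^aq^{-T}\Delta_T-\frac{Y^2}{2L}.$$
Since $\eta UY-\frac{Y^2}{2L}\le\frac{\eta^2L}2U^2=\frac{\eta m}4U^2$, the two bounds imply
$$
h^aq^{-T}\Delta_T\le3\Delta_0+\eta UZ-\frac{\eta m}2U^2\le3\Delta_0+\frac{Z^2}{4L}.
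$$
Multiply by $h^{-a}q^T$ and use $\frac1{4Lh^{a}}=\frac{4h}{m^2\mu}$. ∎

### B.3 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $\mu=m^2\varepsilon/(9R^2)$ and $\Phi=F+\frac\mu2\|\cdot-x^0\|^2$, with minimizer $x_\mu$. Then $\|x_\mu-x^0\|\le R$, so $\|\nabla F(x_\mu)\|\le\mu R$. In the decomposition
$$\nabla\Phi(x)=\big(\nabla F(x)-\nabla F(x_\mu)\big)+\mu(x-x_\mu),$$
the two summands have a nonnegative inner product. Hence $\|\nabla F(x)\|\le\|\nabla\Phi(x)\|+\mu R$.

Thus $g^k+\mu(x^k-x^0)$ satisfies (2) for $\Phi$ with $\zeta_k=\mu R$. Theorem 1 applied to $\Phi$ gives
$$\Delta(x^T)\le\tfrac32h^{-a}q^TLR^2+4\mu R^2/m^2+\mu R^2/2.$$
The last two terms sum to at most $\varepsilon/2$, and the first is at most $\varepsilon/2$ after the stated number of calls. ∎

*Corollary 2.* Put $r_i=\nabla F_i(x^k)-\nabla F(x^k)$. By the triangle inequality, (2) holds with
$$\zeta_k=\frac\delta\tau\sum_i\|r_i\|+\Big\|\frac1\tau\sum_ir_i\Big\|,$$
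where the sums run over the sampled tasks. Hence $\mathbb E\zeta_k^2\le2(\delta^2+1/\tau)\sigma^2$, and the second summand of $\zeta_k$ vanishes when all tasks are used. Theorem 1 holds for every realization, so we may take expectations. ∎

### B.4 Proof of Theorem 2

We first record properties of the weights. From $\frac1{130}\le\sum_{i=65}^{M+64}i^{-2}\le\frac1{64}$ and $M\ge520$,
$$4M\le M^2/130\le K\le M^2/50.$$
For $k\le M$, let $i=M+65-k\ge65$ and $b_k=w_{k+1}-w_k$. Then $64/i^2\le\rho_k\le130/i^2$, $\theta_k\le2/i$ and $2w_k/i\le b_k\le w_k$. It follows that
$$\rho_k\le\tfrac1{16},\qquad\theta_k^2\le\tfrac{\rho_k}{16},\qquad\rho_k\le b_k\le w_k.$$
Consequently $Q_k\le\rho_k+\theta_k\le\frac12\sqrt{\rho_k}$ and $C_{kk}\le\rho_k+\theta_k^2+Q_k^2\le\frac32\rho_k$. Since $C$ is positive semidefinite,
$$|C_{kl}|\le\tfrac32\sqrt{\rho_k\rho_l}. \tag{6}$$

Index the queries $x_t$ of $\mathrm{Block}_j$ by $t=(k_1,\dots,k_j)$ and give them the probability weights $\pi_t=\rho_{k_1}\cdots\rho_{k_j}$. For vectors $y_t$, write $\bar y=\sum_t\pi_ty_t$ and $\operatorname{Var}(y)=\sum_t\pi_t\|y_t-\bar y\|^2$.

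**Lemma 3.** Run $\mathrm{Block}_j(x,v)$ with arbitrary answers $g_t$. Its output is $(z,\bar g)$ for some $z$. For every convex, $L$-smooth $\varphi$, with $u_t=\nabla\varphi(x_t)$ and $e_t=g_t-u_t$,
$$
\varphi(x)-\varphi(z)\ge\langle\bar u,v\rangle+\sum_t\pi_tD_\varphi(z,x_t)+H_j\Big(\operatorname{Var}(u)+2\|\bar u\|^2-2M^4\operatorname{Var}(e)-5M^2\|\bar e\|^2\Big).
$$

*Proof.* For $j=0$, the only query is $x_1=x-v$, and convexity gives $\varphi(x)-\varphi(x_1)\ge\langle u,v\rangle$. By (4),
$$\varphi(x_1)-\varphi(z)-D_\varphi(z,x_1)=\frac{\langle u,g\rangle}{2L}-2D_\varphi(z,x_1)\ge\frac{2\langle u,g\rangle-\|g\|^2}{4L}=\frac{\|u\|^2-\|e\|^2}{4L}.$$
This implies the claim.

Now consider level $j+1$. A subscript $k$ on a mean or a variance refers to the $k$-th inner call. By induction, $\hat\xi_k=\bar g_k-\hat s_k$. Therefore $\bar g_k=\sum_lW_{kl}\hat\xi_l$, and the second output is $\sum_k\rho_k\bar g_k=\bar g$.

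Define the exact counterparts $s_1=0$, $\xi_k=\bar u_k-s_k$ and $s_{k+1}=s_k+\theta_k\xi_k$, and let $\epsilon_k=\hat\xi_k-\xi_k$. Then
$$
\bar u_k=\sum_lW_{kl}\xi_l,\qquad w_ks_k=\sum_{l<k}b_l\bar u_l,\qquad w_k=1+\sum_{l<k}b_l,\qquad\epsilon_k=\bar e_k-\frac1{w_k}\sum_{l<k}b_l\bar e_l. \tag{7}
$$

*Step 1: adding the inner guarantees.* Let $G_k(y)$ be the weighted mean of $D_\varphi(y,x_t)$ over call $k$. Apply the induction hypothesis to that call with $\varphi_k=\varphi-\langle s_k,\cdot\rangle$. The mean gradient is then $\xi_k$ and the mean error is $\epsilon_k$. The variances and the Bregman divergences are unchanged. By (7),
$$w_k\big(\varphi_k(z_{k-1})-\varphi_k(z_k)\big)=\varphi(z_{k-1})-\varphi(z_k)+\sum_{l<k}b_l\big(G_l(z_{k-1})-G_l(z_k)\big).$$
Summed over $k$, this equals $\varphi(x)-\varphi(z)+\sum_lb_l\big(G_l(z_l)-G_l(z)\big)$.

Put $X^2=\sum_k\rho_k\|\xi_k\|^2$ and $E^2=\sum_k\rho_k\|\epsilon_k\|^2$. Add the $M$ inequalities with weights $w_k$, and use $G_k\ge0$ and $\rho_k\le b_k\le w_k$:
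$$
\begin{aligned}
\varphi(x)-\varphi(z)\ge{}&\sum_k\rho_kG_k(z)+\sum_kw_k\langle\xi_k,v_k\rangle\\
&+H_{j+1}\Big(2X^2-5M^2E^2+\sum_k\rho_k\big(\operatorname{Var}_k(u)-2M^4\operatorname{Var}_k(e)\big)\Big).
\end{aligned} \tag{8}
$$

*Step 2: the momentum terms.* Let $V_u=\sum_k\rho_k\|\bar u_k-\bar u\|^2$, and define $V_e$ likewise. By the definitions of $Q$ and $C$,
$$\sum_kQ_k\xi_k=\bar u,\qquad\sum_{k,l}C_{kl}\langle\xi_k,\xi_l\rangle=\sum_k\rho_k\|\bar u_k\|^2+\|\bar u\|^2=V_u+2\|\bar u\|^2.$$
The diagonal terms of the double sum add up to at most $\frac32X^2$. By (6) and the Cauchy–Schwarz inequality,
$$\Big|2\sum_{l<k}C_{kl}\langle\xi_k,\epsilon_l\rangle\Big|\le3MXE\le\tfrac12X^2+5M^2E^2.$$
Substituting the definition of $v_k$, we obtain
$$
\sum_kw_k\langle\xi_k,v_k\rangle\ge\langle\bar u,v\rangle+H_{j+1}\big(V_u+2\|\bar u\|^2-2X^2-5M^2E^2\big). \tag{9}
$$

*Step 3: the errors.* By (7), $\|\epsilon_k\|\le\|\bar e\|/w_k+2\max_l\|\bar e_l-\bar e\|$. Since $\rho_l\ge1/K$, the square of this maximum is at most $KV_e$. Also $\sum_k\rho_k/w_k^2\le M/K\le\frac14$. Hence $E^2\le\frac12\|\bar e\|^2+8KV_e$, and
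$$10M^2E^2\le5M^2\|\bar e\|^2+2M^4V_e. \tag{10}$$

Insert (9) and (10) into (8). The identity $\operatorname{Var}(u)=V_u+\sum_k\rho_k\operatorname{Var}_k(u)$ and its analogue for $e$ complete the induction. ∎

Apply Lemma 3 with $\varphi=F$, $v=0$ and $j=J$, and write $G=\sum_t\pi_tD_F(z,x_t)$. By (2) and $\delta\le1/(2M^2)$,
$$2M^4\operatorname{Var}(e)+5M^2\|\bar e\|^2\le2M^4\sum_t\pi_t\|e_t\|^2\le\operatorname{Var}(u)+\|\bar u\|^2+4M^4\zeta^2.$$
Since $1/\mu\le H_J\le K/\mu$, it follows that
$$\Delta(x)-\Delta(z)\ge G+\|\bar u\|^2/\mu-4M^4K\zeta^2/\mu.$$
On the other hand, convexity and (5) give
$$\Delta(z)\le G+\langle\bar u,z-x^*\rangle\le G+\|\bar u\|^2/\mu+\Delta(z)/2.$$
Therefore $\Delta(z)\le\frac23\Delta(x)+\frac83M^4K\zeta^2/\mu$. Iterating and using $8K\le M^2$ proves the bound. A block makes $M^J\le M(8\kappa)^{\ln M/\ln K}$ calls, and $K\ge M^2/130$. ∎

### B.5 Proof of Theorem 3

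Translate so that $x^*=0$. Fix $T$, let $e_k=g^k-\nabla F(x^k)$ for $k\le T$, and continue the iteration with zero errors afterwards.

Consider one eigendirection of the Hessian, with eigenvalue $\lambda$. Let $X(z)$ and $E(z)$ be the generating functions of the iterates and the errors in this coordinate. As formal power series,
$$(1-z)X=x^0-\eta z(1-qz)^{-2a}(\lambda X+E).$$
With $s=1-qz$ and $t=\eta\lambda$, this becomes
$$\big(s^\beta+t-hs^{2a}-ts\big)X=qs^{2a}x^0-\eta(1-s)E.$$

For $|z|<1/q$ we have $|1-s|<1$, so $|\arg s^\beta|\le\frac\pi2+\pi a$. Writing $\Lambda=\max\{|s|^\beta,t\}$, we get
$$|s^\beta+t|^2\ge|s|^{2\beta}+t^2-2t|s|^\beta\sin(\pi a)\ge\Lambda^2\cos^2(\pi a).$$
Our parameters satisfy $h=\frac m4(\eta\mu)^{1/\beta}$ and $(\eta L)^{1/\beta}=\frac m4$, so
$$h|s|^{2a}\le\Lambda ht^{-1/\beta}\le\tfrac m4\Lambda,\qquad t|s|\le\Lambda t^{1/\beta}\le\tfrac m4\Lambda.$$
The factor multiplying $X$ thus has modulus at least $(\delta+\frac m2)t$. Hence $X$ is analytic in the disc, and
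$$(\delta+\tfrac m2)|\lambda X|\le2|x^0|/\eta+|E|.$$

Apply Parseval's identity on circles with radii tending to $1/q$, and Minkowski's inequality over the circle and the coordinates. For $U^2=\sum_{k\le T}q^{-2k}\|\nabla F(x^k)\|^2$, condition (2) gives
$$(\delta+\tfrac m2)U\le2\|x^0\|/\eta+\delta U.$$
Finally, $\mu\|x^T\|\le q^TU\le4q^T\|x^0\|/(m\eta)$ and $\eta\ge m^2/(16L)$. ∎

### B.6 Proof of Theorem 4

Assume $x^0=0$. Put $\theta=\arcsin\delta=(1-\frac\beta2)\pi$, $c=L\cos\theta/8$ and $r=1-(8/\kappa')^{1/\beta}\in[\frac12,1)$.

*The symbol.* Let $\phi(z)=-(1-z)^\beta/z$. For $0<\omega<2\pi$, we have $\arg\phi(e^{i\omega})=(\pi-\omega)(1-\frac\beta2)$. So $\phi$ maps the unit circle into the convex set $\{w:|w|\le4,\ |\arg w|\le\theta\}$.

The same holds for its Fejér mean $\phi_D$, which is a real Laurent polynomial with powers $z^{-1},\dots,z^D$. As $D\to\infty$, we have $-c\phi_D(r)\to\mu/r\in(\mu,2\mu]$. Fix $D$ with $\mu\le-c\phi_D(r)\le4c$, and set $\psi=c(\phi_D-\phi_D(r))$. Then $\psi(r)=0$, and on the unit circle
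$$\operatorname{Re}\psi\ge\mu,\qquad|\arg\psi|\le\theta,\qquad|\psi|\le L\cos\theta.$$
Hence $\lambda=|\psi|^2/\operatorname{Re}\psi$ lies in $[\mu,L]$, and $|\psi-\lambda|=\lambda|\sin\arg\psi|\le\delta\lambda$.

*The function and the oracle.* Index coordinates modulo $d$ and let $(Py)_j=y_{j+1}$. Set $B=\psi(P)$ and $A=\lambda(P)$. Both matrices are real and diagonal in the Fourier basis. The matrix $A$ is symmetric with spectrum in $[\mu,L]$, and $\|(B-A)y\|\le\delta\|Ay\|$ for all $y$.

Let $y^*_j=r^j$ for $1\le j\le d$. For an orthogonal matrix $O$, define
$$F(x)=\tfrac12\langle O^\top x-y^*,A(O^\top x-y^*)\rangle,\qquad g(x)=OB(O^\top x-y^*).$$
This oracle satisfies (2). For $2\le j\le d-D$ we have $(By^*)_j=r^j\psi(r)=0$, so $By^*$ is supported on the cyclic interval $[1-D,1]$. Also, $B$ maps vectors supported on $[i,j]$ to vectors supported on $[i-D,j+1]$.

*Choosing the rotation.* We use the resisting-oracle argument of Nemirovski and Yudin (1983). Suppose that after $k$ answers the columns of $O$ with indices in $(-k(D+1),k]$ have been fixed. When the next query arrives, choose column $-k(D+1)$ so that the query lies in the span of the fixed columns. The answer then involves only the columns in $(-(k+1)(D+1),k+1]$. Fix the remaining ones among these in any orthonormal way.

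Treat the output as one more query. Then $O^\top\hat x$ is supported on $[-T(D+1),T]$. For $d$ large enough in terms of $T$, $D$ and $r$,
$$\|\hat x-x^*\|^2\ge\sum_{j=T+1}^{d-T(D+1)-1}r^{2j}\ge\tfrac14r^{2T}\|x^*\|^2.\qquad∎$$

### B.7 Proof of Proposition 1

Let $g=\nabla F(y)$ be the answer at $x$. Since $\|g\|\ge(1-\delta)\|\nabla F(x)\|$, we have $L\|y-x\|\le\|g\|/3$. The point $x^+=x-\frac{2g}{3L}$ therefore satisfies $\|x^+-y\|\le\|g\|/L$. Smoothness and convexity at $y$ give, for every $w$,
$$F(x^+)\le F(w)+\langle g,x-w\rangle-\frac{\|g\|^2}{6L}. \tag{11}$$

Set $A_k=\frac{k(k+1)}{12L}$, $a_k=A_{k+1}-A_k$ and $w_0=v_0=x^0$. At step $k$, query $x=(A_kw_k+a_kv_k)/A_{k+1}$, and put $w_{k+1}=x^+$ and $v_{k+1}=v_k-a_kg$.

Add (11) at $w=w_k$ and at $w=x^*$, with weights $A_k$ and $a_k$. Since $a_k^2/2\le A_{k+1}/(6L)$, the quantity $A_k\Delta(w_k)+\frac12\|v_k-x^*\|^2$ does not increase. By (5), $\|w_k-x^*\|^2\le12\kappa\|x^0-x^*\|^2/k^2$. ∎
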